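# Monopoly Fees without Supply Information: Asymptotic Equilibria of Large Dynamic Lending Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dynamic lending game of Atanasov, Mallmann-Trenn and Ventre when demand and supplies grow proportionally and the fee grid becomes fine. An asymptotic equilibrium is a sequence of pure stationary profiles in which the gain per borrower from deviating vanishes. For any number of lenders and any balance between demand and supply, we construct such an equilibrium in which each lender observes only its own supply and the limiting fee rises over time to the monopoly fee. It withstands deviations that use the whole history of the market. We also determine every limiting equilibrium fee path of uninformed lenders, provided that either their quotes are nondecreasing in their outstanding loans or each lender could serve average demand alone. In the second case, with discount rate $\delta$ and return rate $\mu$, the best asymptotic equilibrium of $n$ uninformed lenders earns exactly the fraction $n^{-\delta/\mu}$ of the monopoly payoff. Informing a single lender raises this fraction to one.

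## 1 Introduction

Consider a lender that sees nothing except its own loan book. It cannot observe a rival's price cut, and it keeps no record of past business. A price cut nevertheless leaves a trace: old loans end, new ones go elsewhere, and idle units accumulate. If the lender quotes less when more of its units are idle, it answers the cut without having seen it.

Atanasov, Mallmann-Trenn and Ventre [3] introduced a lending game in which this is the position of an *uninformed* lender. An *informed* lender also observes its rivals' aggregate available supply. They ask how fees depend on who is informed, on demand relative to supply, and on the division of supply. Their payoff comparisons involve two or three lenders and two or three permitted fees, and every lender but one owns at most two units. They leave open what happens with more lenders or arbitrarily small undercuts. They also distinguish three demand regions, as benchmarks rather than as equilibrium boundaries.

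This paper answers these questions for asymptotic equilibria of large markets. The starting point is an exact identity. Because units return, an uninformed lender is paid as if it had submitted a supply curve to a single auction that mixes uniform pricing and pay-as-bid pricing in the proportions $\mu:\delta$. When loans are short, the uniform part dominates, and uniform-price auctions can support high prices.

**Our contribution.** The results concern markets in which demand and supplies grow proportionally and the gaps between permitted fees vanish. Equilibrium means that the gain per borrower from a deviation tends to zero.

*Notation.* As in [3], $O$ marks an uninformed lender and $A$ an informed one. A pricing rule is *monotone* if its quote is nondecreasing in the lender's outstanding loans. Supply is *ample* if each lender could serve average demand alone.

1. For all $n$ and all supplies, explicit own-supply rules form an equilibrium whose limiting fee rises to the monopoly fee. They remain an equilibrium when a deviator observes the entire history (Theorem 1(a)). With equal supplies, total supply above demand and a sufficiently fine grid, long-run fees arbitrarily close to the monopoly fee are sustained with a *total* deviation gain that stays bounded as the market grows (Proposition 1).

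2. If rules are monotone or supply is ample, the equilibrium fee paths of uninformed lenders form an explicit one-parameter family (Theorem 1(b)). This identifies the demand level above which competitive fees are impossible, and the level from which the outcome is unique.

3. With ample supply, the best equilibrium earns the fraction $n^{-\delta/\mu}$ of the monopoly payoff if nobody is informed, and all of it otherwise. Whenever total supply covers demand, the best equilibrium in any information regime earns at least that fraction (Theorem 2).

4. In each positive-fee outcome of the family, splitting a lender that eventually lends all its units, other than the largest lender, strictly raises total payoff (Proposition 2).

For example, take a discount rate of 5% per year and loans lasting one month on average. In a large market, ten uninformed lenders can earn 99% of the monopoly payoff, however much excess supply they own.

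The characterisation and the upper bounds also apply to sequences of exact equilibria as defined in [3]. The profiles we construct are approximate equilibria, and we do not claim that exact ones attain the same payoffs.

**Related literature.** Rong, Qin and An [14] compute approximate equilibria for competing providers of reusable resources. Dudey [7], Martínez-de-Albéniz and Talluri [13] and Betancourt et al. [5] study observable supply that does not return. For such supply, Garcia, Janssen and Shopova [8] find that private information about capacity severely limits market power. Our formula points the same way as $\mu/\delta\to0$, and the opposite way when units return quickly.

The limiting game is a supply function game in the sense of Klemperer and Meyer [12], and several ideas come from that literature. Wilson [18] and Back and Zender [4] showed that uniform pricing supports collusive-looking outcomes. Wang and Zender [17] studied mixtures of uniform and pay-as-bid pricing. Anderson and Philpott [2] expressed payoffs as integrals along offer curves. For static uniform-price auctions, Holmberg [10, 11] showed that binding capacities and a price cap select one equilibrium, in which firms with equal costs supply equal amounts until they reach capacity. Genc and Reynolds [9] showed that pivotal suppliers eliminate low-price equilibria. Theorem 1 has the same qualitative features. What is new is the derivation of such an auction from sequential price competition, convergence in both directions without smoothness assumptions on the rules, and the resulting value of supply information.

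The idea that a firm's own sales reveal secret price cuts goes back to Stigler [16]. Brown and MacKay [6] obtain high prices from rules that react to rivals' prices, which our rules never observe. Allon and Gurvich [1] use approximate equilibria to study large competing service systems.

## 2 Model

The game is that of [3]. We count units on loan instead of available units, which conveys the same information.

### 2.1 Lenders and supply

Lender $i\in\{1,\dots,n\}$, with $n\ge2$, owns $c_i$ units, and $C=\sum_ic_i$. Borrowers arrive in a Poisson process of rate $\lambda$ and request one unit each. Loan durations are independent and exponential with rate $\mu$.

Let $L_i(t)$ be the number of lender $i$'s units on loan, with $L_i(0)=0$. Write $\mathbf L=(L_1,\dots,L_n)$, $L=\sum_iL_i$ and $L_{-i}=L-L_i$. The subscript $-i$ always denotes a sum over the rivals of $i$. Put
$$N=\lambda/\mu,\qquad \theta=\delta/\mu,$$
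and measure time so that $\mu=1$.

### 2.2 Lending mechanism

Fees come from a finite set $P\subset(0,1]$ with $\max P=1$. Borrowers accept every permitted fee, so $1$ is the monopoly fee. Let $\Delta$ be the largest gap between consecutive points of $\{0\}\cup P$.

Every lender with an available unit quotes a fee. An arriving borrower pays the lowest quote once, and ties are broken uniformly. Let $m(t)$ be the lowest quote, with $m(t)=1$ if no unit is available, in which case the borrower is lost. Let $a_i(t)$ be the probability that lender $i$ serves a borrower arriving at time $t$.

An uninformed lender chooses a *rule* $\sigma_i:\{0,\dots,c_i-1\}\to P$ and quotes $\sigma_i(L_i)$. An informed lender's quote is a function of $(L_i,L_{-i})$.

### 2.3 Payoffs

For a bounded process $F$, define its discounted average
$$\langle F\rangle=\mathbb E\int_0^\infty\theta e^{-\theta t}F(t)\,dt .$$
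Let $V_i$ be lender $i$'s expected discounted sum of fees. Its payoff per discounted borrower is
$$v_i=\delta V_i/\lambda=\langle a_im\rangle .$$
For any function $F$ of the state with $F(\mathbf 0)=0$, Dynkin's formula gives
$$\theta\langle F\rangle=\sum_i\Big\langle Na_i\,[F(\mathbf L+e_i)-F(\mathbf L)]+L_i\,[F(\mathbf L-e_i)-F(\mathbf L)]\Big\rangle. \tag{1}$$
This also holds when quotes depend on history.

### 2.4 Large markets and equilibrium

Fix $n$ and $\theta>0$. We consider any sequence of games with
$$N\to\infty,\qquad \Delta\to0,\qquad c_i/N\to\gamma_i\in(0,\infty),\qquad \gamma_1\ge\dots\ge\gamma_n .$$
Put $\Gamma=\sum_i\gamma_i$. Supply is *ample* if $\gamma_n\ge1$.

A sequence of profiles is an *asymptotic equilibrium* if the largest increase in $v_i$ available to any lender $i$, from another stationary strategy using its own observations, tends to zero. As in [3], payoffs are evaluated from the initial state.

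The equilibrium is *information-proof* if the same holds for deviations that may use the entire past of the market. An information-proof profile of own-supply rules is an asymptotic equilibrium in every information regime.

Following the selection in [3], let $\Pi^R$ be the supremum of $\limsup\sum_iv_i$ over asymptotic equilibria of regime $R$.

For random quantities, limits and the symbols $o(\cdot)$ and $O(\cdot)$ are meant in probability at fixed $t$. Bounded limits pass through $\langle\cdot\rangle$ by dominated convergence.

## 3 Results

We first express payoffs through outstanding loans and describe the order in which units are lent. We then solve the game among uninformed lenders, before turning to information and ownership.

**Lemma 1 (Flow balance).** *Let $J$ be a set of lenders, with $L_J=\sum_{j\in J}L_j$ and $a_J=\sum_{j\in J}a_j$. Under any strategies and for any function $f$,*
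$$\langle a_Jf(L_J)\rangle=\frac1N\Big\langle L_Jf(L_J-1)+\theta\sum_{k<L_J}f(k)\Big\rangle .$$

*Proof.* Apply (1) to $F=\sum_{k<L_J}f(k)$. ∎

Taking $J=\{i\}$ and $f=\sigma_i$ gives the payoff of an uninformed lender:
$$v_i=\frac1N\Big\langle L_i\,\sigma_i(L_i-1)+\theta\sum_{k<L_i}\sigma_i(k)\Big\rangle. \tag{2}$$
The first term pays every outstanding unit the fee of the last one. The second pays each unit its own fee. This is the auction described in the introduction.

For a rule $\sigma_j$ and $u\in[0,1]$, let $S_j^N(u)$ be the least $k$ such that $k=c_j$ or $\sigma_j(k)>u$. Put $S^N=\sum_jS_j^N$ and
$$z(t)=\min\{1-e^{-t},\Gamma\}.$$

**Lemma 2 (Order of lending).**

*(i) The law of the process $L$ does not depend on strategies. Uniformly on bounded time intervals, $L(t)=\min\{N(1-e^{-t}),C\}+O(\sqrt N)$, so $L/N\to z$.*

*(ii) If all lenders use monotone own-supply rules, then, uniformly in $u$,*
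$$L_i(t)\ge\min\{S_i^N(u),\,L(t)-S_{-i}^N(u)\}-O(\sqrt N).$$

*(iii) Under arbitrary own-supply rules, if $\max_{t'\le t}L(t')<S^N(u)$, then $m(t)\le u$ and $L_j(t)\le S_j^N(u)$ for all $j$.*

*Proof.* (i) As observed in [3, Lemma 1], $L$ is the occupancy of an Erlang loss system with $C$ servers. The occupancy $E$ of such a system with any number $S$ of servers is the reflection at $S$ of $Nt-\int_0^tE$ plus a martingale of variance at most $2Nt$. Without the martingale, the solution is $\min\{N(1-e^{-t}),S\}$. Reflection is 2-Lipschitz in the supremum norm. The inequalities of Doob and Gronwall therefore give an error $O(\sqrt N)$, uniformly in $S$.

(ii) Omit $u$ and put $X=\sum_j\min\{L_j,S_j^N\}$. If $X<S^N$, some lender quotes at most $u$. So does the winner of the next borrower, and by monotonicity that loan raises $X$. Returns lower $X$ at rate at most $X$. Hence $X$ can be coupled to dominate an Erlang system with $S^N$ servers, which gives $X\ge\min\{L,S^N\}-O(\sqrt N)$. Finally, $L_i\ge X-S_{-i}^N$.

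(iii) Use induction over events. Suppose all $L_j\le S_j^N$ and $L<S^N$. Then some lender quotes at most $u$. A lender with $L_j=S_j^N$ is sold out or quotes more than $u$, so it cannot win. ∎

By Lemma 1 with $f=1$, the payoff of a monopolist owning all units converges to
$$B=(1+\theta)\langle z\rangle=1-(1-\Gamma)_+^{1+\theta}.$$
When $\Gamma\ge1$, we have $B=1$, and direct integration gives
$$(1+\theta)\langle(z-s)_+\rangle=(1-s)_+^{1+\theta}\qquad(s\ge0). \tag{3}$$

### 3.1 Uninformed lenders

Divide $z(t)$ among the lenders as equally as their supplies allow. That is, define $\ell(t)\in[0,\gamma_1]$ and $y_i(t)$ by
$$y_i(t)=\min\{\gamma_i,\ell(t)\},\qquad\sum_iy_i(t)=z(t).$$
Put
$$H(y)=\sum_{j\ge2}\min\{\gamma_j,y\},\qquad w(t)=1-H(\ell(t))=1-z(t)+\ell(t).$$
The function $H$ is strictly increasing on $[0,\gamma_2]$ and constant afterwards. Let $\ell^*$ and $w^*>0$ be the limits of $\ell(t)$ and $w(t)$ as $t\to\infty$. Put $\underline w=(1-\Gamma+\gamma_1)_+$, so that $\underline w\le w^*$.

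For each $K$ with
$$\underline w^{\,1+\theta}\le K\le(w^*)^{1+\theta}, \tag{4}$$
define the fee path
$$p_K(t)=K\,w(t)^{-(1+\theta)} .$$
It starts at $K$ and is nondecreasing. For the largest $K$, it tends to $1$.

A sequence of profiles *has outcome $K$* if $\langle|m-p_K|\rangle\to0$ and, when $K>0$, also $\langle|L_i/N-y_i|\rangle\to0$ for every $i$. Total payoff then tends to $B-\langle1-p_K\rangle$. Indeed, borrowers are lost in the limit only when $z(t)=\Gamma$, and then (4) forces $p_K(t)=1$.

Let $r_0=0$. For $K>0$, let
$$r_K(y)=\min\big\{1,\;K\,(1-H(y))_+^{-(1+\theta)}\big\},$$
with value $1$ when $H(y)\ge1$. In the profile $\sigma^K$, lender $i$ with $k$ units on loan quotes the smallest permitted fee that is at least
$$\max\big\{r_K(k/N),\;1-(c_i-k)N^{-2/3}\big\}. \tag{5}$$
The second term matters only when the lender is almost sold out. It lets that lender follow the market fee upwards.

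**Theorem 1 (Equilibria without supply information).**

*(a) For every $K$ satisfying (4), $\sigma^K$ is an information-proof asymptotic equilibrium in monotone rules, and it has outcome $K$.*

*(b) Consider any asymptotic equilibrium in which all lenders are uninformed. Suppose that its rules are monotone or that supply is ample. Then every subsequence has a further subsequence with outcome $K$, for some $K$ satisfying (4).*

The long-run fee $\lim_{t\to\infty}p_K(t)$ therefore has the following range.

| Demand relative to supply | Long-run fees |
|---|---|
| $1\le\Gamma-\gamma_1$ | every value in $[0,1]$ |
| $\Gamma-\gamma_1<1<\Gamma-\gamma_1+\gamma_2$ | every value in $[(\underline w/w^*)^{1+\theta},1]$ |
| $\Gamma-\gamma_1+\gamma_2\le1$ | only $1$, and the outcome is unique |

In the original units, the boundaries are $\lambda=\mu(C-c_1)$ and $\lambda=\mu(C-c_1+c_2)$.

*Proof of (a).* If $K=0$, then (4) gives $\Gamma-\gamma_i\ge1>z(t)$ for every $i$. Whatever lender $i$ does, with probability tending to one some rival has order $N$ units available and quotes $\min P\le\Delta$. All fees and payoffs vanish, as required.

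Now let $K>0$ and write $r=r_K$. By (4), there is a unique $\bar\ell\in(0,\gamma_2]$ with $1-H(\bar\ell)=K^{1/(1+\theta)}$, and
$$H(\ell(t))\le H(\bar\ell)\quad\text{for all }t. \tag{6}$$
The function $r$ is Lipschitz, strictly increasing on $[0,\bar\ell]$, and equal to $1$ afterwards. Also $r(\ell(t))=p_K(t)$.

**1. The outcome.** Fix $t>0$ and $0<y<\min\{\ell(t),\bar\ell\}$, and put $u=r(y)$. Then $S_j^N(u)/N\to\min\{\gamma_j,y\}$, and these limits sum to less than $z(t)$. Lemma 2(ii) gives
$$L_j(t)\ge S_j^N(u)-O(\sqrt N)\quad\text{for every }j.$$
Expression (5) is at least $u-\Delta$ at $k=S_j^N(u)$, and it changes by $O(N^{-2/3})$ per unit. Hence every quote is at least $u-o(1)$. Letting $y$ increase gives
$$m(t)\ge p_K(t)-o(1),\qquad L_j(t)/N\ge\min\{\gamma_j,\ell(t),\bar\ell\}-o(1).$$

If $\ell(t)\le\bar\ell$, the bounds on $L_j/N$ sum to $z(t)$, so $L_j(t)/N\to y_j(t)$. Otherwise (6) forces $\bar\ell=\gamma_2$. Then $L_j(t)/N\to\gamma_j$ for $j\ge2$, and lender 1 holds the remainder, with the same conclusion.

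If $p_K(t)<1$, then $\ell(t)<\bar\ell\le\gamma_1$, so lender 1 is available and quotes $p_K(t)+o(1)$. Thus $m(t)\to p_K(t)$ in all cases.

**2. The fee available to a deviator.** Fix $i$. For $y\le\gamma_1$, put
$$H_i(y)=\sum_{j\ne i}\min\{\gamma_j,y\}=H(y)+(y-\gamma_i)_+ .$$
Its slope is at least one on $[0,\bar\ell]$. Define a Lipschitz function $q$ by $q(H_i(y))=r(y)$ for $y\le\bar\ell$, and $q=1$ beyond $H_i(\bar\ell)$. Write $s=L_{-i}/N$.

Uniformly over states, lender $i$ can win only at a fee of at most $q(s)+o(1)$. To see this, fix $\eta>0$ and suppose $s=H_i(y)$ with $y+\eta<\bar\ell$. Since $H_i(y+\eta)\ge s+\eta$, some rival has
$$L_j/N\le\min\{\gamma_j,y+\eta\}-\eta/n .$$
For large $N$, that rival is available and quotes at most $r(y+\eta)+\Delta$. In all other states $q(s)\ge1-O(\eta)$. Since $\eta$ is arbitrary, the claim follows.

Consequently every strategy of lender $i$ earns at most $\langle a_iq(s)\rangle+o(1)$. By Step 1, equality holds under $\sigma^K$, because $q(H_i(\ell(t)))=p_K(t)$.

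**3. Payoff as a function of rivals' loans.** We use the device of Spence and Starrett [15] for control problems that are linear in the control. Define
$$\Phi(s)=(1-s)q(s)-\theta\int_0^sq .$$
Substitute $a_i=1-a_{-i}-\mathbf 1\{L=C\}$ and apply Lemma 1 to the rivals. Under any strategy of lender $i$,
$$\langle a_iq(s)\rangle=\langle\Phi(s)\rangle-q\Big(\frac{C-c_i}N\Big)\langle\mathbf 1\{L=C\}\rangle+O(1/N). \tag{7}$$
The middle term does not depend on the strategy.

At $s=H_i(y)$, for almost every $y<\bar\ell$,
$$\Phi'(s)=(1+\theta)\,r(y)\left[\frac{(1-H_i(y))\,H'(y)}{(1-H(y))\,H_i'(y)}-1\right].$$
This is zero for $y<\gamma_i$ and nonpositive otherwise. Beyond $H_i(\bar\ell)$, we have $\Phi'=-(1+\theta)$. Thus $\Phi$ is nonincreasing, and it equals $K$ on $[0,H(\min\{\gamma_i,\bar\ell\})]$.

**4. Best responses.** Every strategy leaves $s\ge(L-c_i)_+/N$. By Lemma 2(i), uniformly over strategies,
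$$\langle\Phi(s)\rangle\le\langle\Phi((z-\gamma_i)_+)\rangle+o(1).$$
Under $\sigma^K$, we have $s\to H_i(\ell(t))$. If $\ell(t)\ge\gamma_i$, this limit equals $z(t)-\gamma_i$. If $\ell(t)<\gamma_i$, then (6) gives
$$(z(t)-\gamma_i)_+\le H_i(\ell(t))=H(\ell(t))\le H(\min\{\gamma_i,\bar\ell\}),$$
so $\Phi$ equals $K$ at both points. Hence $\sigma_i^K$ attains the upper bound up to $o(1)$. ∎

*Proof of (b).*

**1. A limiting supply curve.** By Helly's theorem, pass to a subsequence along which each $S_j^N/N$ converges pointwise to a nondecreasing function $S_j$ on $[0,1]$. Set $S_j(0-)=0$ and $S_j(1+)=\gamma_j$.

Fill the jumps of $u\mapsto(S_1(u),\dots,S_n(u))$ with straight segments between the one-sided limits. Parametrise the resulting curve by the sum $\tau$ of its $n+1$ coordinates. This gives nondecreasing 1-Lipschitz functions $u(\tau),\alpha_1(\tau),\dots,\alpha_n(\tau)$ on $[0,1+\Gamma]$, with
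$$S_j(u-)\le\alpha_j\le S_j(u+).$$
Write $\zeta=\sum_j\alpha_j$ and $s_i=\zeta-\alpha_i$, so that $u+\zeta=\tau$. If $\Gamma\ge1$, let $\tau_1$ be the first point at which $\zeta=1$. Otherwise let $\tau_1=1+\Gamma$.

Let $p(t)$ be the value of $u$ at the last point where $\zeta=z(t)$. For $x\in(p(t),1]$, we have $\sum_jS_j(x)>z(t)$. Parts (i) and (iii) of Lemma 2 therefore give
$$m(t)\le p(t)+o(1),\qquad L_j(t)/N\le S_j(p(t)+)+o(1). \tag{8}$$
Since $p(t)=1$ whenever $z(t)=\Gamma$,
$$\limsup\sum_iv_i\le B-\langle1-p\rangle=\langle p\,(z+\dot z)\rangle. \tag{9}$$

**2. What each lender can secure.** A *plan* for lender $i$ is a nondecreasing function $\beta:[0,\tau_1]\to[0,\gamma_i]$ with $\beta(\tau_1)\ge\alpha_i(\tau_1)$. It specifies how much the lender offers at each point of its rivals' curve. Its value is
$$J_i(\beta)=\int_0^{\tau_1}(1-\beta-s_i)_+^\theta\,\varphi_i\,d\tau-(1-\Gamma)_+^{1+\theta},\qquad\varphi_i=(1-s_i)u'-(1+\theta)u\,s_i' .$$
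Appendix A.1 shows that
$$\sum_iJ_i(\alpha_i)=\langle p\,(z+\dot z)\rangle, \tag{10}$$
and that, if $\Gamma\ge1$, every plan satisfies
$$J_i(\beta)\le G_i:=\max_{[0,\tau_1]}u\,(1-s_i)^{1+\theta}. \tag{11}$$
Appendix A.2 shows that lender $i$ can secure the value of any plan, up to an arbitrarily small error, with an own-supply rule. The equilibrium condition then gives
$$\liminf v_i\ge\sup_\beta J_i(\beta). \tag{12}$$

**3. All bounds are tight.** Combining (9), (10) and (12),
$$\sum_iJ_i(\alpha_i)\ge\limsup\sum_iv_i\ge\sum_i\liminf v_i\ge\sum_i\sup_\beta J_i(\beta).$$
Each $\alpha_i$ is itself a plan, so equality holds throughout. Hence $\alpha_i$ maximises $J_i$, and $v_i\to J_i(\alpha_i)$.

Equality in (9), together with (8), gives $\langle|m-p|\,\mathbf 1\{L<C\}\rangle\to0$. The event $L=C$ has vanishing probability unless $z(t)=\Gamma$, and then $m=p=1$ on that event. Thus $\langle|m-p|\rangle\to0$.

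**4. The fee path.** If $u(\tau_1)=0$, then $\Gamma\ge1$ and $p=0$, and we put $K=0$. Otherwise, Appendix A.3 shows that optimality of all the $\alpha_i$ forces the following structure. For some $K>0$, we have $\zeta=0$ on $[0,K]$, and
$$\alpha_j=\min\{\gamma_j,\alpha_1\},\qquad u\,(1-H(\alpha_1))^{1+\theta}=K\qquad\text{on }[K,\tau_1]. \tag{13}$$
In both cases $p=p_K$.

At $\tau_1$, the inequality $u\le1$ gives $K\le(w^*)^{1+\theta}$. If $\Gamma<1$, then $u(\tau_1)=1$, so equality holds and (4) follows.

If $\Gamma\ge1$, then (11) gives $\lim v_1\le K$. On the other hand, lender 1 could always quote $1$, and $L_1\ge L-(C-c_1)$ under any strategies. By (2) and (3), this earns at least $\underline w^{\,1+\theta}-o(1)$. Hence (4) holds here too.

**5. The allocation.** Let $K>0$ and $t>0$. If $p(t)<1$, then (4) gives $w(t)>\underline w$, so $\ell(t)<\gamma_2$. By (13), $u$ is strictly increasing near the corresponding point of the curve, so $S_j(p(t)+)=y_j(t)$. The upper bounds in (8) sum to $z(t)$, and hence $L_j(t)/N\to y_j(t)$.

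Suppose $p(t)=1$, so that $w(t)=w^*$. If $z(t)=\Gamma$, the conclusion is immediate. Otherwise $\ell(t)<\ell^*$ and $H(\ell(t))=H(\ell^*)$, which forces $\gamma_2\le\ell(t)<1$. Supply is then not ample, so the rules are monotone. By (13), $S_j(1-)=\gamma_j$ for $j\ge2$. Since $\sum_jS_j(1-)\le z(t)$, Lemma 2(ii) at fees increasing to $1$ gives $L_j(t)/N\to\gamma_j$ for these lenders. Lender 1 holds the remainder. ∎

For lenders of equal size, the equilibrium error can be made much smaller than the definition requires.

**Proposition 1 (Bounded gain from deviating).** *Suppose that $c_1=\dots=c_n$, $\Gamma>1$, $\Delta=O(1/N)$ and $\underline w^{\,1+\theta}<K<n^{-(1+\theta)}$. Under $\sigma^K$, each lender earns $V_i=KN/\theta+O(1)$. No history-dependent deviation raises $V_i$ by more than a constant independent of $N$.*

The proof is in Appendix B. The long-run fee here is $Kn^{1+\theta}$, which can be arbitrarily close to $1$. The constant may depend on $K$.

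### 3.2 Information assignment

We now compare information regimes by their best equilibria.

**Theorem 2 (The value of supply information).**

*(a) If supply is ample, then*
$$\Pi^{O\cdots O}=n^{-\delta/\mu},$$
*and $\Pi^R=1$ for every regime $R$ with at least one informed lender.*

*(b) If $\Gamma\ge1$, then $n^{-\delta/\mu}\le\Pi^R\le1$ for every regime $R$.*

*(c) For two lenders with arbitrary supplies, $\Pi^{AO}=\Pi^{OA}=\Pi^{AA}=B$. The best asymptotic equilibrium in monotone rules under $OO$ earns strictly less.*

*Proof.*

**1. Uninformed lenders.** Suppose $\Gamma\ge1$, so that $w^*=\ell^*\ge1/n$. The best outcome in Theorem 1 has total payoff $\langle(\ell^*/w)^{1+\theta}\rangle$.

As a function of $z$, the level $\ell$ is convex and vanishes at zero. Hence $\ell(t)\le\ell^*z(t)$, and $w(t)\le e^{-t}\big(1+\ell^*(e^t-1)\big)$. It follows that
$$\big\langle(\ell^*/w)^{1+\theta}\big\rangle\ge\int_0^\infty\frac{\theta\,(\ell^*)^{1+\theta}e^t\,dt}{\big(1+\ell^*(e^t-1)\big)^{1+\theta}}=(\ell^*)^\theta\ge n^{-\theta}.$$
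If $\gamma_n\ge1/n$, then $\ell=z/n$ and both inequalities are equalities.

Theorem 1(a) now gives (b). Together with Theorem 1(b), it also gives the first claim of (a). The last claim of (c) follows from Theorem 1(b), because the highest fee path is continuous and starts at $(w^*)^{1+\theta}<1$.

**2. One informed lender.** Let lender $k$ be informed. It quotes the second-highest permitted fee if
$$L_k\ge\min\{L,c_k\}-N^{2/3}, \tag{14}$$
and $\min P$ otherwise. All other lenders always quote $1$.

Lender $k$ wins whenever it is available, so $L_k$ is an Erlang system with $c_k$ servers. By the estimate in Lemma 2(i), condition (14) holds with probability tending to one, and $m\to1$. Lemma 1 gives
$$v_k\to(1+\theta)\langle\min\{z,\gamma_k\}\rangle,\qquad\sum_{i\ne k}v_i\to(1+\theta)\langle(z-\gamma_k)_+\rangle .$$
These limits sum to $B$. Lender $k$ cannot improve on its limit, since $L_k\le\min\{L,c_k\}$ under every strategy.

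**3. Deviations by the other lenders.** A lender $i\ne k$ can receive a fee above $\Delta$ only while (14) holds. Fix $\eta>0$ and put
$$h(t)=\big\lceil N\big((z(t)-\gamma_k)_+ +\eta\big)\big\rceil .$$
Outside an event of vanishing probability that depends only on $L(t)$, condition (14) implies $L_i<h$.

The process $\min\{L_i,h\}$ starts at zero and rises with each loan made while $L_i<h$. Since $h$ is nondecreasing, the process falls only through returns, at rate at most $h$. As in (1),
$$N\langle a_i\mathbf 1\{L_i<h\}\rangle\le\theta\langle\min\{L_i,h\}\rangle+\langle h\rangle\le(1+\theta)\langle h\rangle .$$
Letting $\eta\to0$, every deviation earns at most $(1+\theta)\langle(z-\gamma_k)_+\rangle+o(1)$. This bound vanishes if $\gamma_k\ge1$, and it is lender $i$'s own limiting payoff if $n=2$. The profile is therefore an asymptotic equilibrium in both cases. ∎

The two constructions deter undercutting differently. The informed lender threatens a low fee that it almost never charges. An uninformed lender's low quotes are the ones it actually uses while its loan book is growing, because it cannot tell a young market from a rival's price cut. With ample supply, the cost of those early quotes is exactly $1-n^{-\delta/\mu}$.

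### 3.3 Ownership fragmentation

With ample supply and no information, adding lenders lowers the best total payoff. In contrast, [3, Proposition 3] finds parameters for which splitting an informed lender with two units raises total payoff. In large markets, such gains arise under a simple condition and need no information.

**Proposition 2 (Splitting a lender).** *Let $j\ge2$ and $\gamma_j\le\ell^*$. Replace lender $j$ by two lenders with positive supplies $\gamma'+\gamma''=\gamma_j$. The interval (4) is unchanged. For each $K>0$ in it, the split weakly raises $p_K(t)$ at all times and strictly raises total payoff.*

*Proof.* The sum $\min\{\gamma',y\}+\min\{\gamma'',y\}$ exceeds $\min\{\gamma_j,y\}$ for $0<y<\gamma_j$, and equals it otherwise. So the split raises $H$ exactly on $(0,\gamma_j)$.

Since $\ell+H(\ell)=z$, the level $\ell(t)$ falls strictly at times when it was in $(0,\gamma_j)$, and is otherwise unchanged. The same holds for $w=1-z+\ell$. As $\ell^*\ge\gamma_j$, the value $w^*$ is unchanged, and so is $\underline w$. The claims follow from the formulas $p_K=Kw^{-(1+\theta)}$ and $B-\langle1-p_K\rangle$. ∎

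If $\Gamma-\gamma_1+\gamma_2\le1$, every lender $j\ge2$ satisfies the hypothesis, and the outcome in monotone rules is unique both before and after the split. The comparison then involves no selection among those equilibria.

## 4 Conclusion and Future Work

In large lending markets with fine fee grids, withholding supply information does not rule out monopoly fees. Own-supply rules act as supply curves and sustain that fee in the long run as an asymptotic equilibrium. With ample supply, disclosure raises the best total payoff by exactly the factor $n^{\delta/\mu}$, whoever receives it. This factor is close to one for short loans and large when units rarely return.

Three questions remain. We have not characterised non-monotone equilibria when supply is not ample. We have not determined the best payoff when there are three or more lenders and every informed lender is too small to serve demand alone. Finally, it is open which outcomes in (4), if any, are limits of exact equilibria.

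## References

1. G. Allon and I. Gurvich. Pricing and dimensioning competing large-scale service providers. *Manufacturing & Service Operations Management* 12, 2010.
2. E. Anderson and A. Philpott. Optimal offer construction in electricity markets. *Mathematics of Operations Research* 27, 2002.
3. K. Atanasov, F. Mallmann-Trenn and C. Ventre. Asymmetric information in dynamic lending games. arXiv:2610.13759, 2026.
4. K. Back and J. Zender. Auctions of divisible goods: on the rationale for the Treasury experiment. *Review of Financial Studies* 6, 1993.
5. J. Betancourt, A. Hortaçsu, A. Öry and K. Williams. Dynamic price competition with capacity constraints. NBER Working Paper 32673, 2024.
6. Z. Brown and A. MacKay. Competition in pricing algorithms. *American Economic Journal: Microeconomics* 15, 2023.
7. M. Dudey. Dynamic Edgeworth–Bertrand competition. *Quarterly Journal of Economics* 107, 1992.
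8. D. Garcia, M. Janssen and R. Shopova. Dynamic pricing with uncertain capacities. *Management Science* 69, 2023.
9. T. Genc and S. Reynolds. Supply function equilibria with capacity constraints and pivotal suppliers. *International Journal of Industrial Organization* 29, 2011.
10. P. Holmberg. Supply function equilibrium with asymmetric capacities and constant marginal costs. *The Energy Journal* 28, 2007.
11. P. Holmberg. Unique supply function equilibrium with capacity constraints. *Energy Economics* 30, 2008.
12. P. Klemperer and M. Meyer. Supply function equilibria in oligopoly under uncertainty. *Econometrica* 57, 1989.
13. V. Martínez-de-Albéniz and K. Talluri. Dynamic price competition with fixed capacities. *Management Science* 57, 2011.
14. J. Rong, T. Qin and B. An. Dynamic pricing for reusable resources in competitive market with stochastic demand. *AAAI*, 2018.
15. M. Spence and D. Starrett. Most rapid approach paths in accumulation problems. *International Economic Review* 16, 1975.
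16. G. Stigler. A theory of oligopoly. *Journal of Political Economy* 72, 1964.
17. J. Wang and J. Zender. Auctioning divisible goods. *Economic Theory* 19, 2002.
18. R. Wilson. Auctions of shares. *Quarterly Journal of Economics* 93, 1979.

## A Uninformed Lenders: Proofs for Theorem 1(b)

### A.1 The value of a plan

Fix a plan $\beta$ for lender $i$. Complete the curve $(u,s_i,\beta)$ by filling the jumps of $\beta$, including any initial jump from zero. Let $(\tilde u(t),\tilde s(t),\tilde y(t))$ be its last point with $\tilde s+\tilde y=z(t)$. Such a point exists because $\beta(\tau_1)\ge\alpha_i(\tau_1)$.

All three functions are nondecreasing, and $\tilde s,\tilde y$ are Lipschitz. Moreover,
$$S_{-i}(\tilde u(t)-)\le\tilde s(t). \tag{15}$$
We claim that
$$J_i(\beta)=\big\langle\tilde u\,(\tilde y+\dot{\tilde y})\big\rangle. \tag{16}$$

While $z<\Gamma$, we have $e^{-t}=1-z$, so
$$\theta e^{-\theta t}\tilde u\,(\tilde y\,dt+d\tilde y)=-\tilde u\,(1-\tilde s)\,d\big[(1-z)^\theta\big]-\theta(1-z)^\theta\,\tilde u\,d\tilde s .$$
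Integrate the first term by parts along the completed curve. The result is the integral in the definition of $J_i$, plus a boundary term. The filled jumps add nothing to that integral, since $u$ and $s_i$ are constant on them.

The curve starts at $u=0$. If $\Gamma\ge1$, the integration ends at $z=1$, so the boundary term vanishes. If $\Gamma<1$, it ends at $u=1$ and $z=\Gamma$, and the boundary term is $-(1-\Gamma+\gamma_i)(1-\Gamma)^\theta$. The times with $z=\Gamma$ then add $\gamma_i(1-\Gamma)^\theta$, leaving $-(1-\Gamma)^{1+\theta}$. This proves (16).

For $\beta=\alpha_i$, we have $\tilde u=p$, and the functions $\tilde y$ of the $n$ lenders sum to $z$. This gives (10).

For (11), let $\Gamma\ge1$ and put $Z=1+e^t\tilde y$. Then $1-\tilde s=e^{-t}Z$ and $\tilde y+\dot{\tilde y}=e^{-t}\dot Z\ge0$. Since $\tilde u\le G_i(1-\tilde s)^{-(1+\theta)}$,
$$J_i(\beta)\le G_i\int_0^\infty\theta Z^{-(1+\theta)}\dot Z\,dt\le G_i .$$

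### A.2 Securing the value of a plan

**Ample supply.** By (11), it suffices to secure $G_i$. Suppose $G_i>0$, and choose a point $(u,s_i)$ of the curve attaining it. Fix $\eta\in(0,1)$, and let lender $i$ always quote the smallest permitted fee $f\ge(1-\eta)u$.

On any bounded time interval, $L<c_i$ with probability tending to one, so lender $i$ stays available. No rival $j$ can then pass $S_j^N(f)$ outstanding loans, whatever its rule. Also $\limsup S_{-i}^N(f)/N\le S_{-i}(u-)\le s_i$. Hence
$$L_i(t)/N\ge(z(t)-s_i)_+-o(1).$$
By (2) and (3), the deviation earns at least $(1-\eta)G_i-o(1)$.

**Monotone rivals.** Fix a plan, numbers $h>0$ and $\eta\in(0,1)$, and an integer $M$. For $0\le k\le M$, put
$$t_k=kh,\qquad b_k=\Big(\tilde y(t_k)-\frac\eta{k+1}\Big)_+,\qquad f_k=(1-\eta)\,\tilde u(t_k).$$
Then $b_0=0$, the sequence $b_k$ is nondecreasing, $b_k<\gamma_i$, and $b_k>b_{k-1}$ whenever $b_k>0$.

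Let lender $i$ quote $f_k$, rounded up to $P$, when $b_{k-1}\le L_i/N<b_k$. Let it quote $1$ when $L_i/N\ge b_M$. This rule is monotone.

Suppose $t\ge t_k$ and $b_kf_k>0$. By (15), the rivals offer at most $(\tilde s(t_k)+o(1))N$ units at or below the rounded fee $f_k$. Lender $i$ offers at least $b_kN$ units, and $z(t)\ge b_k+\tilde s(t_k)$. Lemma 2(ii) gives $L_i(t)/N\ge b_k-o(1)$. As $b_k>b_{k-1}$, the expression averaged in (2), including its factor $1/N$, is at least
$$b_kf_k+\theta\sum_{j=1}^kf_j\,(b_j-b_{j-1})-o(1).$$
This bound is trivial if $b_kf_k=0$.

Let $N\to\infty$ and then $\eta\to0$. Since $\tilde u$ is nondecreasing, the bound becomes at least $\psi(t_k)$, where
$$\psi(t)=\tilde y(t)\,\tilde u(t)+\theta\int_0^t\tilde u\,d\tilde y .$$
Use this on each interval $[t_k,t_k+h)$, and let $M\to\infty$ and then $h\to0$. The function $\psi$ is bounded and nondecreasing, so the payoff secured tends to $\langle\psi\rangle$. By Fubini's theorem and (16), this equals $J_i(\beta)$.

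### A.3 Curves that are optimal for every lender

Assume that $u(\tau_1)>0$ and that each $\alpha_i$ maximises $J_i$. We prove (13). On $[0,\tau_1)$, the weight $\omega=\theta(1-\zeta)^{\theta-1}$ is positive and continuous. Put
$$M_i(\tau)=\int_0^\tau\omega\,\varphi_i .$$

**1. Every lender lends.** If $\Gamma<1$, then $\alpha_i(\tau_1)=\gamma_i$. If $\Gamma\ge1$ and $\alpha_i\equiv0$ on $[0,\tau_1]$, then $J_i(\alpha_i)=0$ by (16). But $u$ is positive before $\tau_1$, so a small positive constant plan has positive value by (16). Hence $\alpha_i(\tau_1)>0$ for all $i$.

**2. Moving units along the curve.** For $\xi,b<\tau_1$ and small $\eta>0$, consider the plan
$$\beta(\tau)=\alpha_i(\tau)+\eta\big[\alpha_i(b)\,\mathbf 1\{\tau\ge\xi\}-\alpha_i(\min\{\tau,b\})\big].$$
It agrees with $\alpha_i$ from $\max\{\xi,b\}$ onwards. Differentiating $J_i$ at $\eta=0$ gives
$$\int_0^b\big[M_i(\xi)-M_i(\tau)\big]\,d\alpha_i(\tau)\le0 .$$
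By Step 1, $M_i^*=\sup M_i$ is therefore finite. The continuous function $D_i=M_i^*-M_i\ge0$ vanishes $d\alpha_i$-almost everywhere. Thus
$$\alpha_i\text{ is constant on every interval on which }D_i>0. \tag{17}$$

**3. Adding units.** We show that
$$\alpha_i(\tau_1)<\gamma_i\quad\Longrightarrow\quad D_i(\tau)\to0\ \text{ as }\tau\uparrow\tau_1. \tag{18}$$
We have $\varphi_i\ge-(1+\theta)\zeta'$ and $\int\omega\zeta'\le1$. So the negative part of $\omega\varphi_i$ is integrable. Since $M_i$ is bounded above, the positive part is integrable too.

Choose $\xi<\tau_1$ with $D_i(\xi)=0$, and consider the plan $\alpha_i+\eta\mathbf 1\{\tau\ge\xi\}$. For $x>0$,
$$0\le x^\theta-(x-\eta)_+^\theta\le\max\{1,\theta\}\,\eta\,x^{\theta-1}.$$
Dominated convergence allows differentiation at $\eta=0$, which gives $\int_\xi^{\tau_1}\omega\varphi_i\ge0$. Hence $M_i(\tau_1-)\ge M_i^*$, proving (18).

**4. Nothing is lent at fee zero.** Let $\tau_0<\tau_1$ be the last point with $u=0$. Then $M_i=0$ on $[0,\tau_0]$. As $\tau\downarrow\tau_0$, the integral $\int_{\tau_0}^\tau\omega(1-s_i)u'$ is at least a positive constant times $u(\tau)$, while $\int_{\tau_0}^\tau\omega\,u\,s_i'=o(u(\tau))$. Hence $M_i^*>0$.

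By (17), all $\alpha_i$ vanish on $[0,\tau_0]$. Since $u+\zeta=\tau$, we get $\tau_0=0$. So $u>0$ on $(0,\tau_1]$.

**5. A lender falls behind only when it is sold out.** Fix $i\ne j$, and put $d=\alpha_i-\alpha_j$ and $R=D_j-D_i$. Since $s_j-s_i=d$, almost everywhere
$$R'=\omega\,\big[\,u'\,d+(1+\theta)\,u\,d'\,\big]. \tag{19}$$
Suppose $d(b)>0$ for some $b<\tau_1$. Let $b_0$ be the last zero of $d$ before $b$.

Assume first that $R\le0$ throughout $(b_0,b]$. Where $R<0$, we have $D_i>0$, so $d'\le0$ by (17). Almost everywhere on $\{R=0\}$, we have $R'=0$, so $d'\le0$ by (19) and Step 4. This gives $d(b)\le0$, a contradiction.

Hence $d$ and $R$ are both positive at some $\xi\in(b_0,b]$. From there, as long as $R>0$, we have $D_j>0$, so $\alpha_j$ is constant. Then $d$ is nondecreasing, and $R'\ge0$ by (19). It follows that
$$D_j\ge R\ge R(\xi)>0\quad\text{on }[\xi,\tau_1).$$
By (17) and (18), $\alpha_j(\xi)=\alpha_j(\tau_1)=\gamma_j$.

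We have shown that $\alpha_i>\alpha_j$ implies $\alpha_j=\gamma_j$. Since $\gamma_1$ is the largest supply, this gives $\alpha_j=\min\{\gamma_j,\alpha_1\}$ and $s_1=H(\alpha_1)$.

**6. The fee.** Let $K$ be the last point with $\zeta=0$, so that $u(K)=K$. Suppose $D_1>0$ at some point of $(K,\tau_1)$, and take the maximal interval around it on which $D_1>0$. By (17) and Step 5, all $\alpha_j$ are constant there, with $\zeta>0$. The interval therefore has a positive left endpoint, at which $D_1=0$. But $\varphi_1=(1-s_1)u'\ge0$ on the interval, so $D_1$ cannot increase. This is a contradiction.

Thus $D_1=0$ on $(K,\tau_1)$, and $\varphi_1=0$ almost everywhere there. The derivative of $u(1-s_1)^{1+\theta}$ is $(1-s_1)^\theta\varphi_1$, so this function equals $K$ throughout $[K,\tau_1]$. Finally, $K=u(\tau_1)(w^*)^{1+\theta}>0$. This proves (13). ∎

## B Equal Supplies: Equilibrium Verification for Proposition 1

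We use the notation of the proof of Theorem 1(a). The assumptions give $1/n<\bar\ell<\gamma_1$. For large $N$, the second term of (5) is irrelevant, and every lender quotes $r(L_i/N)$ rounded up.

**1. Deviations.** Here $q(s)=r(s/(n-1))$. If some rival is available, the one with the fewest outstanding loans quotes at most $q(s)+\Delta$. If none is available, then $q(s)=1$. By (7) and $\Phi\le K$, every strategy earns $v_i\le K+O(1/N)$.

**2. Loan books stay close together.** Under $\sigma^K$, let $W$ be the mean of $L_j$ over the lenders with the lowest quote, and put $W=L/n$ if none is available. The common rule is monotone, so $W\le L/n$ and $m\ge r(W/N)$.

Applying (1) to $Q=\sum_j(L_j-L/n)^2$ gives
$$(\theta+2)\langle Q\rangle+2N\langle L/n-W\rangle=(1-1/n)\,\big\langle N\mathbf 1\{L<C\}+L\big\rangle\le2N .$$
Hence $\langle L/n-W\rangle\le1$. Since $r$ is Lipschitz,
$$\sum_iv_i\ge\Big\langle r\Big(\frac L{nN}\Big)\Big\rangle-\langle\mathbf 1\{L=C\}\rangle-O(1/N).$$

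**3. Payoffs.** Couple $L$ below an infinite-server system $\Lambda$, so that $\Lambda(t)$ is Poisson with mean $Nz(t)$. As $\Gamma>1$, the probability that $L(t)=C$ is exponentially small in $N$, uniformly in $t$. The same is then true of
$$\mathbb E[\Lambda(t)-L(t)]=N\int_0^te^{-(t-t')}\,\mathbb P[L(t')=C]\,dt' .$$

The function $r$ is Lipschitz, and it is smooth on $[0,\bar\ell)$, which contains $[0,1/n]$. So there is a constant $\kappa$ such that
$$r(x)\ge r(x_0)+r'(x_0)(x-x_0)-\kappa(x-x_0)^2\qquad(x\ge0,\ 0\le x_0\le1/n).$$
Take $x=\Lambda(t)/(nN)$ and $x_0=z(t)/n$. Then $x$ has mean $x_0$ and variance at most $1/N$. Using the integral from the proof of Theorem 2,
$$\sum_iv_i\ge\langle r(z/n)\rangle-O(1/N)=nK-O(1/N).$$
By symmetry and Step 1, $v_i=K+O(1/N)$ for every lender, and no deviation gains more than $O(1/N)$. Multiplying by $N/\theta$ proves the proposition. ∎
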